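# A Ruelle Inequality for Granger Causality: Bounding False Links in Lipschitz Recursive Networks With Hidden States

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a stable linear network with independent noises and a delay in every loop, a suitable extension of Granger's test never reports a link that does not exist. This article studies that guarantee for nonlinear dynamics. We consider stationary solutions, with a finite logarithmic moment, of networks of finite-dimensional modules that are uniformly Lipschitz and differentiable along the solution. Every loop must contain a delay. Direct feedthroughs, hidden states, unmeasured nodes, and colored or degenerate noises are allowed. We prove that the transfer entropy forbidden by the graph, summed over the measured nodes, is at most $\Lambda-h+\rho$. Here $\Lambda$ is the sum of the positive Lyapunov exponents of the closed loop, $h$ is its entropy given the noises, and $\rho$ is the rate of dependence among the noises. Consequently, if all nodes are measured and the noises are independent, a nonlinear version of the test has no false positives, in the limit of infinite data, when no exponent is positive or when Pesin's entropy formula holds. The bound is attained by a smooth, strictly causal network with i.i.d. noises that reaches the same stationary solution from every initial state. There, Granger causality finds a false link that no conditioning set removes.**

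***Index Terms*—Granger causality, Lyapunov exponents, nonlinear networks, system identification, transfer entropy.**

## NOTATION

- $x_j,\ y_j,\ e_j$: State, output, and noise of node $j$.
- $y_S$: Outputs of the nodes in the set $S$.
- $z(<t),\ z(\le t),\ z[s,t)$: Values of a process $z$ at the indicated times. The symbol $z$ alone denotes the whole trajectory.
- $H,\ I,\ D$: Entropy, mutual information, and relative entropy, in nats.
- $s_i(\cdot)$: Singular values of a matrix.
- $\log^+u$: $\max(\log u,0)$.

## I. INTRODUCTION

Granger causality [1] reads a gain in predictability as evidence of a link. This reading requires a guarantee that an absent link cannot produce such a gain. For linear networks with strictly causal modules, the guarantee is given in [2]. Dimovska and Materassi [3] obtained it for linear networks with direct feedthroughs, provided that the network is *recursive*, meaning that each loop contains a delay. Their Mixed Delay (MD) algorithm has no false positives, needs no faithfulness assumption, and allows colored noises and modules with internal states. Related Markov properties of linear processes are proved in [4].

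Most systems to which such tests are applied are nonlinear. The usual response is to replace Wiener filters with conditional mutual information, or transfer entropy [5]. The corresponding guarantee is less well understood. Directed information graphs [6] are developed on a finite horizon. The models in [7] express each variable through finitely many observed variables and a fresh independent noise. The method in [8] allows contemporaneous links and takes the causal Markov property as an assumption. Markov properties of stochastic differential equations are studied in [9]. Eichler [10] treats stationary processes and their infinite past. His global Markov property uses a separability condition, which he derives from positivity and conditional mixing, and he notes that conditions ensuring the latter are not known for general nonlinear autoregressions.

The difficulty lies in the stationary regime. If the nodes start from independent states, the desired independences follow from d-separation. In a stationary network, however, the hidden states are already dependent at every finite time. Moving the starting time to $-\infty$ does not settle the matter, since conditional independence is not preserved under limits. Exchanging limits of $\sigma$-fields is a known source of errors in filtering theory [11]. We show that in the present problem the conclusion itself can fail.

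Our main result bounds the failure. Let $\sigma_j$ be the information about the next output of node $j$ that is carried by signals which the graph declares irrelevant. Consider a recursive network of finite-dimensional, uniformly Lipschitz modules, and a stationary solution that has a logarithmic moment and along which the modules are differentiable. We prove that
$$h+\sum_j\sigma_j\le\Lambda+\rho .$$
No density, rank, mixing, or minimum-phase condition is imposed. For independent noises we have $\rho=0$, so false links require instability in excess of the entropy that the network generates. For the linear models of [3] the right-hand side is zero.

The closest antecedents of this inequality are in ergodic theory. For one node it is the Margulis–Ruelle inequality $h\le\Lambda$ [12], [13]. For an i.i.d. source driving a second node without feedback, the spurious information measures how far the driven state anticipates its input. Bounding such a quantity by Lyapunov exponents is the invariance principle of Ledrappier, Crauel, and Avila–Viana [14]–[16], and [17] gives a recent entropy formula for it. The interpretation of $\Lambda-h$ as an exponential cost comes from large deviation theory [18] and motivates Proposition III.1. Our contribution is the bound for arbitrary recursive interconnections with feedback and hidden states. In this setting, false links can occur even when the state does not anticipate the noise.

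Section II defines the models and the quantities in the inequality. Section III proves it. Section IV derives a reconstruction algorithm and bounds its false positives. Section V gives a network that attains the bound, and Section VI concludes.

## II. PRELIMINARY NOTIONS

We use the multi-arrowed graphs of [3] on the node set $V=\{1,\dots,n\}$. A single-headed edge may transmit a signal instantaneously, while a double-headed edge delays it. We omit self-loops because every node will have its own state. The single-headed and double-headed parents of $j$ form disjoint sets $\mathrm{pa}_j^+$ and $\mathrm{pa}_j^-$, whose union is $\mathrm{pa}_j$.

The graph is *recursive* if its single-headed edges form no directed cycle. We assume this throughout and number the nodes so that $i\in \mathrm{pa}_j^+$ implies $i<j$. We say that $(s,i)$ *precedes* $(t,j)$ if $s<t$, or if $s=t$ and $i<j$.

*Definition 1 (Unrolled graph):* The unrolled graph has roots $U_1,\dots,U_n$ and vertices $(t,j)$ for $t\ge0$ and $j\in V$. The parents of $(t,j)$ are $U_j$, the vertices $(s,i)$ with $s<t$ and $i\in \mathrm{pa}_j\cup\{j\}$, and the vertices $(t,i)$ with $i\in \mathrm{pa}^+_j$. A family of random variables is *generated on the unrolled graph* if the roots are independent and every other variable is a measurable function of its parents.

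For such a family, d-separation of finite sets implies conditional independence [19].

### A. Information Measures

All random variables take values in standard Borel spaces. Conditional mutual information is given by
$$I(X;Y\mid W)=\sup_\beta\big[H(\beta(X)\mid W)-H(\beta(X)\mid W,Y)\big],$$
where $\beta$ ranges over finite-valued Borel maps. It vanishes exactly when $X$ and $Y$ are independent given $W$. For Euclidean $X$ it suffices to use *quantizers*, by which we mean finite-valued maps that are continuous at almost every value of $X$.

We use the chain rule, data processing, Pinsker's inequality, and the continuity of $H(\beta(X)\mid\cdot)$ along increasing $\sigma$-fields [20]. We also use the variational inequality
$$E_{\mathsf P}\log\Gamma\le D(\mathsf P\|\mathsf Q)+\log E_{\mathsf Q}\Gamma, \tag{1}$$
valid for bounded $\Gamma\ge0$.

*Proposition II.1:* Let $b_\varepsilon$ and $b$ take values in a fixed finite set, and let $W_\varepsilon$ and $W$ take values in $\mathbb R^p$. If $(b_\varepsilon,W_\varepsilon)\to(b,W)$ in distribution, then
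$$\limsup H(b_\varepsilon\mid W_\varepsilon)\le H(b\mid W).$$

*Proof:* See Appendix A. ∎

The next lemma follows from Pinsker's classical formula for the entropy of a pair of processes. Only one of the two processes has to be finite-valued.

*Lemma II.2 (Remote past of a finite-valued process):* Let $(z,a)$ be jointly stationary, with $a$ finite-valued. Then
$$\lim_{s\to\infty} I\big(z(0);a(<-s)\mid z(<0)\big)=0 .$$

*Proof:* See Appendix B. ∎

### B. Generative Models: NDIMs

*Definition 2 (Nonlinear dynamic influence model):* An NDIM on a recursive graph is a system
$$x_j(t)=f_j\big(x_j(t-1),\,y_{\mathrm{pa}_j}(t-1),\,y_{\mathrm{pa}^+_j}(t),\,e_j(t)\big),\qquad j\in V. \tag{2}$$
Here $x_j(t)\in\mathbb R^{d_j}$, and the output $y_j(t)$ is a fixed subvector of $x_j(t)$. Each $f_j$ is Borel and is Lipschitz in its first three arguments, uniformly in the fourth.

The remaining coordinates of $x_j$ are hidden. Output maps and longer delays can be accommodated by enlarging the state. We put $d=\sum_jd_j$ and write (2) as
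$$x(t)=f\big(x(t-1),x(t),e(t)\big),$$
with $L$ a Lipschitz constant of $f$. Recursiveness allows this equation to be solved one node at a time.

*Definition 3 (Regime):* A regime is a strictly stationary process $(x(t),e(t))_{t\in\mathbb Z}$ that satisfies (2) and the following conditions:

a) $E\log(1+|x(0)|)<\infty$;

b) almost surely, $f(\cdot,\cdot,e(0))$ is differentiable at $(x(-1),x(0))$.

*Observation 1:* If the $f_j$ are $C^1$ and $(x,e)$ is bounded, the Lipschitz requirement is no restriction. One can multiply each $f_j$ by a smooth cutoff equal to one near the visited points, which changes none of the quantities below.

Let $A(t)$ and $B(t)$ be the derivatives of $f$ along the regime with respect to its first and second arguments. The matrix $B(t)$ is strictly lower triangular. Hence the closed-loop Jacobian
$$J(t)=(\mathrm{Id}-B(t))^{-1}A(t)$$
is uniformly bounded.

*Definition 4:* The *instability*, the *entropy given the noises*, and the *noise dependence* of a regime are
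$$\Lambda=\lim_{k\to\infty}\frac1k\,E\sum_{i=1}^d\log^+s_i\big(J(k)\cdots J(1)\big),$$
$$h=\sup_\alpha h_\alpha,\qquad h_\alpha=H\big(\alpha(x(0))\mid(\alpha(x(t)))_{t<0},\,e\big),$$
$$\rho=\limsup_{T\to\infty}\frac1T\,D\Big(\mathrm{law}\,e[0,T)\ \Big\|\ \bigotimes_j\mathrm{law}\,e_j[0,T)\Big),$$
where $\alpha$ ranges over finite-valued Borel maps.

By the multiplicative ergodic theorem [21], $\Lambda$ exists and is the expected sum of the positive Lyapunov exponents. If $e_1,\dots,e_n$ are independent processes, then $\rho=0$, whatever their dependence in time.

### C. Spurious Information

Let $O\subseteq V$ be the set of nodes whose outputs are measured. For $j\in O$, let $\mathcal A_j(t)$ be the collection of all $y_i(s)$ such that $i\in O$ and $(s,i)$ precedes $(t,j)$. For disjoint $S^+,S^-\subseteq O\setminus\{j\}$, put
$$\mathcal C_j(t)=\big(y_j(<t),\ y_{S^+}(\le t),\ y_{S^-}(<t)\big). \tag{3}$$

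*Definition 5 (Screen):* The pair $(S^+,S^-)$ is a screen for $j$ if $S^+\subseteq\{i:i<j\}$ and the following holds in the unrolled graph for every $t\ge0$: the vertices indexed in $\mathcal C_j(t)$ d-separate $(t,j)$ from the other vertices indexed in $\mathcal A_j(t)$. The *spurious information* at $j$ for this screen is
$$\sigma_j=I\big(y_j(0);\mathcal A_j(0)\mid\mathcal C_j(0)\big).$$

*Proposition II.3:* If $\mathrm{pa}_j\subseteq O$, then $(\mathrm{pa}_j^+,\mathrm{pa}_j^-)$ is a screen for $j$.

*Proof:* The roots, the vertex $(t,j)$, and the vertices preceding it form an ancestral set. In its moral graph, every neighbor of the set $\{U_j,(t,j)\}$ is indexed in $\mathcal C_j(t)$. The moralization criterion [19] gives the claim. ∎

## III. MAIN RESULTS

*Problem:* Given a regime of an NDIM, bound the predictive information in its outputs that is not accounted for by its graph.

We compare the regime with a noisy copy of the network that starts from independent states. Proposition III.1 shows that a carefully chosen small perturbation of the regime has relative entropy rate at most about $\Lambda+\rho-h$ with respect to this copy.

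The perturbation creates a difficulty of its own. Its covariance depends on hidden variables, so an exact observation of the perturbed outputs may reveal those variables, however small the perturbation is. We handle this in two ways. Proposition III.2 masks the perturbation on a window of recent times, while nearly preserving the graphical structure of the copy. Before that window, the perturbation depends on the regime only through a finite-valued process, which Lemma II.2 allows us to discard. Theorem III.3 combines these steps.

### A. Comparison With an Independently Started Network

For $0<\varepsilon<1$, let $\mathsf Q$ be the law of the system
$$\hat x(t)=f\big(\hat x(t-1),\hat x(t),e(t)\big)+\varepsilon\xi(t),\qquad t\ge1. \tag{4}$$
Under $\mathsf Q$, each process $e_j$ has the same law as in the regime, the coordinates of $\hat x(0)$ are standard Cauchy, and the $\xi(t)$ are standard Gaussian. All these ingredients are mutually independent. We denote the output part of $\hat x$ by $\hat y$.

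*Proposition III.1 (Cost of following a regime):* Suppose that $\rho<\infty$. Fix $\alpha$ and a number $c>\Lambda+\rho-h_\alpha$. There are an integer $m$, a finite-valued process $a$, and a process $(\delta(t))_{t\ge0}$ with the following properties.

a) The variable $a(t)$ is a fixed function of $(x(t-1),x(t),e(t))$. Each block $\delta[km,(k+1)m)$ is obtained by applying a fixed matrix function of $a[km,(k+1)m)$ to a standard Gaussian vector. These vectors are independent of one another and of $(x,e)$.

b) Let $\mathsf P$ be the law under which $(x,e)$ is the regime and $\hat x=x+\varepsilon\delta$. For every sufficiently small $\varepsilon$, the relative entropies below are finite, and
$$\limsup_{T\to\infty,\ T\in m\mathbb N}\ \frac1T\,D\big(\mathsf P_{\hat x[0,T)}\,\big\|\,\mathsf Q_{\hat x[0,T)}\big)<c .$$

*Proof:* See Appendix C. ∎

Now fix a window $[T,T+M)$ with $T\ge1$. List its $N=nM$ pairs $(t,j)$ in order of precedence and call them *slots* $k=1,\dots,N$. Set
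$$\varepsilon_k=\varepsilon^{\,1-k/(N+1)},\qquad k=0,\dots,N .$$
As $\varepsilon\to0$, each $\varepsilon_k$ tends to zero, and so does each ratio $\varepsilon_{k-1}/\varepsilon_k=\varepsilon^{1/(N+1)}$. Under both $\mathsf P$ and $\mathsf Q$, define
$$Y_j(t)=\begin{cases}\hat y_j(t),&0\le t<T,\\ \hat y_j(t)+\varepsilon_k\zeta_k,&(t,j)\text{ is slot }k,\end{cases} \tag{5}$$
where the $\zeta_k$ are new independent standard Gaussian vectors. Write
$$F=Y_O[0,T),\qquad W=Y_O[T,T+M).$$

*Proposition III.2 (Masking at increasing scales):* There is a law $\mathsf Q'$ under which $Y[0,T+M)$ is generated on the unrolled graph, $F$ has the same law as under $\mathsf Q$, and
$$\big\|\mathsf Q_{W|F}-\mathsf Q'_{W|F}\big\|_{\mathrm{TV}}\le C\varepsilon^{1/(N+1)}\qquad\mathsf Q\text{-a.s.}$$
The constant $C$ depends only on $M$, $n$, $d$, and $L$.

*Proof:* Under $\mathsf Q'$, run (4) up to time $T-1$, with $Y=\hat y$ on that interval. Set $x'(T-1)=\hat x(T-1)$. In the window, let the nodes transmit the masked signals:
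$$x'_j(t)=f_j\big(x_j'(t-1),Y_{\mathrm{pa}_j}(t-1),Y_{\mathrm{pa}^+_j}(t),e_j(t)\big), \tag{6}$$
$$Y_j(t)=y'_j(t)+\varepsilon_k\zeta_k .$$
Let $U_j$ collect $e_j$, $\hat x_j(0)$, $\xi_j$, and the $\zeta_k$ belonging to node $j$. These roots are independent, so $Y$ is generated on the unrolled graph.

Let $\Omega=(e,\hat x(0),\xi[1,T))$. It has the same law under $\mathsf Q$ and $\mathsf Q'$, and it determines $F$. Recursion (6) defines $x_j'(t)$ as a function of $\Omega$ and of the values of $Y$ in earlier slots. Evaluate this function under $\mathsf Q$. Comparing (6) with (4), the Lipschitz property and induction over the slots give, at slot $k=(t,j)$,
$$|x_j'(t)-\hat x_j(t)|\le C_1\Big(\varepsilon\sum_{s=T}^{T+M-1}|\xi(s)|+\sum_{l<k}\varepsilon_l|\zeta_l|\Big).$$

Condition on $\Omega$, on $\xi[T,T+M)$, and on the earlier slots. Then $Y_j(t)$ is Gaussian with covariance $\varepsilon_k^2\mathrm{Id}$ under both laws. Its mean is $\hat y_j(t)$ under $\mathsf Q$ and $y_j'(t)$ under $\mathsf Q'$. The chain rule and data processing therefore yield
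$$D\big(\mathsf Q_{W|\Omega}\,\|\,\mathsf Q'_{W|\Omega}\big)\le C_2\sum_{k=1}^N\frac{\varepsilon_{k-1}^2}{\varepsilon_k^2}=C_2N\varepsilon^{2/(N+1)}$$
for every value of $\Omega$. Apply Pinsker's inequality and average over $\Omega$ given $F$. ∎

### B. Bound on Spurious Information

*Theorem III.3 (Network Ruelle inequality):* For every regime of an NDIM, every set $O$ of measured nodes, and every choice of one screen for each $j\in O$,
$$h+\sum_{j\in O}\sigma_j\le\Lambda+\rho. \tag{7}$$

*Proof:* We may assume that $\rho<\infty$. Fix $\alpha$, a number $c>\Lambda+\rho-h_\alpha$, and a quantizer $\beta_j$ of $y_j(0)$ for each $j\in O$. It suffices to prove that
$$\sum_{j\in O}I\big(\beta_j(y_j(0));\mathcal A_j(0)\mid\mathcal C_j(0)\big)\le c. \tag{8}$$
Take $m$, $a$, and $\delta$ from Proposition III.1. Fix a multiple $M$ of $m$ and a number $\eta\in(0,1)$. In Steps 1–4, $o(1)$ refers to $\varepsilon\to0$ with all these choices fixed.

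*Step 1: Choice of the window.* Let $D_T$ be the relative entropy of the law of $\hat y_O[0,T)$ under $\mathsf P$ with respect to its law under $\mathsf Q$. By Proposition III.1 and data processing, for small $\varepsilon$ every $D_T$ is finite and $\limsup D_T/T<c$ along multiples of $M$. Hence there is a multiple $T=T(\varepsilon)\ge1/\varepsilon$ of $M$ with
$$D_{T+M}-D_T\le cM .$$
Use this $T$ in (5). The chain rule and data processing give
$$E_{\mathsf P}\,D\big(\mathsf P_{W|F}\,\|\,\mathsf Q_{W|F}\big)\le cM. \tag{9}$$

*Step 2: A test function.* From now on, $k=(t,j)$ ranges over the slots with $j\in O$. Put $b_k=\beta_j(Y_j(t))$. Let $\mathsf A_k$ and $\mathsf C_k$ be the analogues of $\mathcal A_j(t)$ and $\mathcal C_j(t)$ formed from $Y$ at nonnegative times.

Let $p_k(\cdot\mid\mathsf A_k)$ be the conditional law of $b_k$ given $\mathsf A_k$ under $\mathsf P$. By Proposition III.2 and the screen property, the corresponding conditional law under $\mathsf Q'$ has a version $q_k(\cdot\mid\mathsf C_k)$ that depends only on $\mathsf C_k$. Choose both kernels to be probability vectors everywhere. Let $\tilde q_k$ be the mixture of $q_k$ and the uniform law on the range of $\beta_j$, with weights $1-\eta$ and $\eta$. Define
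$$\Gamma=\prod_k\frac{p_k(b_k\mid\mathsf A_k)}{\tilde q_k(b_k\mid\mathsf C_k)} .$$
This function of $(F,W)$ is bounded uniformly in $\varepsilon$.

Under $\mathsf Q'$, the conditional expectation of the $k$th factor given $\mathsf A_k$ is at most $(1-\eta)^{-1}$. Both $F$ and the earlier factors are functions of $\mathsf A_k$. Integrating the factors in reverse order gives $E_{\mathsf Q'}[\Gamma\mid F]\le(1-\eta)^{-N}$. By Proposition III.2,
$$E_{\mathsf Q}[\Gamma\mid F]\le(1-\eta)^{-N}+o(1),$$
uniformly for $\mathsf Q$-almost every $F$. Since $D_T<\infty$, this also holds for $\mathsf P$-almost every $F$. Apply (1) conditionally on $F$ and use (9):
$$\sum_k\Big(E_{\mathsf P}\big[-\log\tilde q_k(b_k\mid\mathsf C_k)\big]-H(b_k\mid\mathsf A_k)\Big)\le cM-N\log(1-\eta)+o(1). \tag{10}$$
Here and in the rest of the proof, entropies are computed under $\mathsf P$.

*Step 3: Prediction from all measured signals.* Shift time so that slot $k$ occurs at time zero. Since $T\to\infty$, any fixed finite part of $\mathcal A_j(0)$ has its counterpart in $\mathsf A_k$ for small $\varepsilon$. That counterpart and $b_k$ converge jointly in distribution to the chosen part and $\beta_j(y_j(0))$. Apply Proposition II.1 and then let the finite part increase to $\mathcal A_j(0)$. This gives
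$$\limsup_{\varepsilon\to0}H(b_k\mid\mathsf A_k)\le H\big(\beta_j(y_j(0))\mid\mathcal A_j(0)\big). \tag{11}$$

*Step 4: Prediction from the screen.* Let $Y^0$ be obtained from $Y$ by deleting the term $\varepsilon\delta$ inside the window only. Given $(x,e,\delta)$, the window parts of $Y$ and $Y^0$ are Gaussian with a common covariance that is at least $\varepsilon_1^2\mathrm{Id}$. Their means differ by at most $\varepsilon|\delta[T,T+M)|$. The laws of $Y$ and $Y^0$ are therefore within $O(\varepsilon/\varepsilon_1)=o(1)$ in total variation.

The function $-\log\tilde q_k$ is bounded uniformly in $\varepsilon$. At a cost of $o(1)$, we can thus replace $Y$ by $Y^0$ in its expectation. Because $\beta_j$ is almost surely continuous at $y_j(t)$, we can then replace $\beta_j(Y^0_j(t))$ by $\beta_j(y_j(t))$ at a further cost of $o(1)$. Cross-entropy is at least entropy, so
$$E_{\mathsf P}\big[-\log\tilde q_k(b_k\mid\mathsf C_k)\big]\ge H\big(\beta_j(y_j(t))\mid\mathsf C_k^0\big)-o(1),$$
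where $\mathsf C^0_k$ is formed from $Y^0$.

The time $T$ is a multiple of $m$. By Proposition III.1(a), $\mathsf C^0_k$ is a function of $\mathcal C_j(t)$, of $a(<T)$, and of Gaussian variables independent of $(x,e)$. Consequently,
$$\begin{aligned}H\big(\beta_j(y_j(t))\mid\mathsf C_k^0\big)&\ge H\big(\beta_j(y_j(t))\mid\mathcal C_j(t),a(<T)\big)\\&=H\big(\beta_j(y_j(0))\mid\mathcal C_j(0)\big)-\ell_j(t-T),\end{aligned} \tag{12}$$
where
$$\ell_j(s)=I\big(\beta_j(y_j(0));a(<-s)\mid\mathcal C_j(0)\big).$$

*Step 5: Passage to the limit.* Insert (11) and the bounds of Step 4 into (10). Let $\varepsilon\to0$ and then $\eta\to0$. After division by $M$,
$$\sum_{j\in O}I\big(\beta_j(y_j(0));\mathcal A_j(0)\mid\mathcal C_j(0)\big)\le c+\frac1M\sum_{j\in O}\sum_{s=0}^{M-1}\ell_j(s). \tag{13}$$
Let $z=(y_j,y_{S^+},y_{S^-})$, where $(S^+,S^-)$ is the screen of $j$. Then $\mathcal C_j(0)$ consists of $z(<0)$ and $y_{S^+}(0)$. By the chain rule,
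$$\ell_j(s)\le I\big(z(0);a(<-s)\mid z(<0)\big),$$
which tends to zero by Lemma II.2. The process $a$ was chosen before $M$, so letting $M\to\infty$ in (13) proves (8). ∎

For $\rho<\infty$ we write
$$\Delta=\Lambda+\rho-h .$$
By (7), this number is nonnegative.

*Corollary III.4 (Absence of spurious information):* Consider a regime of an NDIM with independent noises. Suppose that one of the following holds.

a) No Lyapunov exponent is positive. This is the case if there is a constant $C$ such that any two solutions with the same noises satisfy $|x(t)-x'(t)|\le C|x(0)-x'(0)|$ for all $t\ge0$.

b) Pesin's formula $h=\Lambda$ holds.

Then, for every screen of a measured node $j$, the output $y_j(0)$ is independent of $\mathcal A_j(0)$ given $\mathcal C_j(0)$.

*Proof:* The incremental bound in a) implies $\|J(t)\cdots J(1)\|\le C$, so no exponent is positive. In case a) we have $\Lambda=0$. In both cases, (7) forces $\sigma_j=0$. For the other measured nodes $i$, one may use the trivial screen with $\mathcal C_i=\mathcal A_i$. ∎

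Case b) admits chaotic networks. For $C^2$ diffeomorphisms of compact manifolds, Pesin's formula characterizes the Sinai–Ruelle–Bowen measures [22].

For linear networks, the bound becomes a Bode sensitivity integral.

*Corollary III.5 (Linear networks):* Let $\mathbf H(z)$ be a real-rational, causal, stable transfer matrix with a recursive graph and strictly causal diagonal entries. Suppose that $\det(\mathrm{Id}-\mathbf H)$ has no zeros on the unit circle. Let $y=(\mathrm{Id}-\mathbf H)^{-1}e$, where the $e_j$ are independent stationary Gaussian processes and the inverse is allowed to be noncausal. Then
$$\sum_{j\in O}\sigma_j\le\frac1{2\pi}\int_{-\pi}^{\pi}\log\big|\det\big(\mathrm{Id}-\mathbf H(e^{i\omega})\big)\big|\,d\omega .$$
The integral is zero when the inverse is causal.

*Proof:* Give node $j$ a stable realization of row $j$ of $\mathbf H$, with state matrix $F_j$, and append $y_j$ to its state. This produces a regime in which $J$ is constant. Since the feedthrough matrix is strictly triangular, a Schur complement gives
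$$\det(\mathrm{Id}-z^{-1}J)=\det(\mathrm{Id}-\mathbf H(z))\prod_j\det(\mathrm{Id}-z^{-1}F_j).$$
By Jensen's formula, the integral is the sum of $\log^+|\mu|$ over the eigenvalues $\mu$ of $J$, which is $\Lambda$. If the inverse is causal, no eigenvalue lies outside the unit disk. ∎

For Gaussian processes, conditional independence amounts to the vanishing of the corresponding components of a Wiener filter. Those filters depend only on second-order statistics. The causal case of Corollary III.5 thus recovers the separation property that excludes false positives in [3].

## IV. NONLINEAR MD ALGORITHM

In this section all outputs are measured, so $O=V$, while the internal states remain hidden. We express the two tests of [3] in terms of conditional information. For distinct $i$ and $j$, define
$$\kappa(i,j)=\min_{S^+,S^-}I\big(y_j(0);y_i(0)\mid y_i(<0),\,\mathcal C_j(0)\big),$$
$$\tau(i\to j)=\min_{S^+,S^-}I\big(y_j(0);y_i(<0)\mid\mathcal C_j(0)\big).$$
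Here $\mathcal C_j(0)$ is as in (3), and the minima run over all disjoint $S^+,S^-\subseteq V\setminus\{i,j\}$. The score $\kappa$ is symmetric. Neither score requires knowledge of the graph or of the order of its nodes.

**Test Pair**$(i,j)$, with threshold $\theta\ge0$:

1. If $\kappa(i,j)>\theta$, report a direct feedthrough between $i$ and $j$.
2. If $\tau(i\to j)>\theta$, report a link from $i$ to $j$.
3. If $\tau(j\to i)>\theta$, report a link from $j$ to $i$.

A feedthrough report is *false* if no single-headed edge joins the two nodes. A reported link from $i$ to $j$ is *false* if $i\notin\mathrm{pa}_j$.

*Theorem IV.1 (False positives):* For every regime of an NDIM with $\rho<\infty$,
$$\sum_j\Bigg(\sum_{i\notin \mathrm{pa}_j\cup\{j\}}\tau(i\to j)+\sum_{i<j,\ i\notin\mathrm{pa}_j^+}\kappa(i,j)\Bigg)\le\Delta. \tag{14}$$
Thus the algorithm makes at most $\Delta/\theta$ false reports when $\theta>0$, and none when $\theta\ge\Delta$. Under the hypotheses of Corollary III.4, it makes none even for $\theta=0$.

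*Proof:* Fix $j$ and start from the screen $(S^+,S^-)=(\mathrm{pa}_j^+,\mathrm{pa}_j^-)$. Enlarge $\mathcal C_j(0)$ to $\mathcal A_j(0)$ in two stages.

First add the nonparents $i\ne j$ to $S^-$, one at a time. Each addition contributes at least $\tau(i\to j)$ to the chain-rule expansion of $\sigma_j$. Then move the nodes $i<j$ that lie in $S^-$ to $S^+$, one at a time. Each move contributes at least $\kappa(i,j)$.

The $j$th term of (14) is therefore at most $\sigma_j$, and Theorem III.3 applies. Each false report corresponds to a distinct term in (14) that exceeds $\theta$. ∎

If every edge is double-headed, the same reasoning covers the classical nonlinear Granger test. Indeed, for a nonparent $i\neq j$ the chain rule gives
$$I\big(y_j(0);y_i(<0)\mid y_{V\setminus\{i\}}(<0)\big)\le\sigma_j\le\Delta. \tag{15}$$

*Observation 2:* For an ergodic regime, the guarantee passes to plug-in estimates. Fix a quantizer for each predicted variable $y_j(0)$. For the other arguments, keep $r$ lags and use the $r$th member of a refining sequence of finite partitions that generates the Borel sets. For fixed $r$, the empirical scores converge almost surely by the ergodic theorem. As $r\to\infty$, their limits converge to values no larger than the exact scores. Hence, if $\theta>\Delta$ and $r$ is large enough, there is almost surely no false report for all sufficiently long records.

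## V. AN EXAMPLE ATTAINING THE BOUND

One might expect a false link to require a solution that anticipates its noise, or a special choice of initial state. The following network has neither feature.

Fix $g>1$. Let $w(t)$ be i.i.d. and uniform on $[-1,1]$, and let $v(t)$ be an independent i.i.d. sequence of fair bits. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$, and equal to one outside $(-2,2)$. Consider
$$\begin{aligned}
y_1(t)&=w(t)-g\,\big(1-y_4(t-1)\big)\,w(t-1),\\
y_2(t)&=y_1(t-1),\\
y_3(t)&=y_2(t-1)+g\,\big(1-y_4(t-3)\big)\,y_3(t-1),\\
y_4(t)&=v(t)\,\varphi\big(y_3(t-1)\big).
\end{aligned}\tag{16}$$
Node 1 stores $w(t)$, and node 3 stores $y_4(t-1)$ and $y_4(t-2)$. The noises are $e_1=w$ and $e_4=v$, while $e_2$ and $e_3$ are constant. The edges are $1\to2$, $2\to3$, $3\to4$, $4\to1$, and $4\to3$, all double-headed. In particular, nodes 1 and 3 are not adjacent.

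The network has the bounded stationary solution
$$y_1(t)=w(t)-gw(t-1),\quad y_2(t)=y_1(t-1),\quad y_3(t)=w(t-2),\quad y_4(t)=0, \tag{17}$$
to which Observation 1 applies.

*Proposition V.1:* For every $g>1$, the following statements hold.

a) From every fixed initial state, the solution of (16) almost surely coincides with (17) after a finite time.

b) The regime (17) has $h=\rho=0$ and $\Lambda=\log g$.

c) For every choice of $S^+$ and $S^-$, the information in the definition of $\tau(3\to1)$ equals $\log g$. Thus (7), with all nodes measured and the parent screens, holds with equality. So do (14) and, for $i=3$ and $j=1$, (15).

*Proof:* a) Put $u(t)=y_3(t)-w(t-2)$. For a solution started at time zero, (16) gives
$$u(t+3)=g\big(1-y_4(t)\big)\,u(t+2),\qquad t\ge1. \tag{18}$$
Once $u$ vanishes at a time $t\geq 3$, it remains zero, and (17) holds a few steps later. Call this event absorption.

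For $t\ge3$, (18) shows that $u(t+3)$ is determined by the noises up to time $t$. Fix $c>0$ and choose $k$ with $g^kc\ge3$. Suppose that $|u(t+3)|\ge c$. With conditional probability $2^{-k-1}$,
$$v(t+1)=\dots=v(t+k)=0,\qquad v(t+k+4)=1 .$$
In that case $|u(t+k+3)|\ge3$, so $|y_3(t+k+3)|\ge2$ and $y_4(t+k+4)=1$. By (18), absorption follows.

By Lévy's zero-one law, the conditional probability of absorption tends to zero almost surely on the event of no absorption. On that event, therefore, $|u(t)|<c$ eventually. Since $c$ is arbitrary, $u(t)\to0$, and hence $y_4(t)\to0$. But then (18) gives $|u(t+1)/u(t)|\to g>1$, a contradiction. Absorption thus has probability one.

b) The noises are independent and the state is a function of them, so $\rho=h=0$. Along (17) we have $\varphi'(y_3)=0$. Order the state as $w$, $y_4$, the two stored values of $y_4$, $y_1$, $y_2$, $y_3$. Then $J(t)$ is bounded and lower triangular, with diagonal $(0,\dots,0,g)$. A product of $k\ge6$ such matrices has only its last row nonzero, and the norm of that row lies between $g^k$ and $Cg^k$. Hence $\Lambda=\log g$.

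c) The sets $S^\pm$ can contain only nodes 2 and 4. Since $y_4=0$ and $y_2(\le0)$ is a function of $y_1(<0)$, they add nothing to the conditioning. Moreover, $y_1(<0)$ and $y_3(<0)$ together generate the same $\sigma$-field as $w(<0)$. Writing $H_{\mathrm d}$ for differential entropy, the information in question is
$$I\big(y_1(0);w(<0)\big)-I\big(y_1(0);y_1(<0)\big)=\lim_{T\to\infty}\frac1TH_{\mathrm d}\big(y_1[0,T)\big)-H_{\mathrm d}(w(0)).$$
For fixed $w(T-1)$, the map from $w[-1,T-1)$ to $y_1[0,T)$ is affine and triangular, with diagonal entries $-g$. Therefore
$$H_{\mathrm d}\big(y_1[0,T)\big)\ge H_{\mathrm d}\big(y_1[0,T)\mid w(T-1)\big)=T\big(H_{\mathrm d}(w(0))+\log g\big).$$
The information is thus at least $\log g$. By b) and Theorem IV.1, it is at most $\log g$. ∎

Linear tests report the same false link. The linear prediction error of $y_1$ has variance $g^2\operatorname{Var}w(0)$ when only its own past is used, and $\operatorname{Var}w(0)$ when the past of $y_3$ is added.

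It is known that a noninvertible moving average is Granger-caused by signals that reveal its shocks; see, e.g., [23]. In (16), node 3 obtains those shocks through an unstable inverse filter. The alarm $y_4$ synchronizes this filter with node 1 and is silent afterward. The two nodes then share information that is absent from the past of $y_1$, and the test mistakes this shared information for a link.

## VI. CONCLUSION

For recursive Lipschitz networks and the stationary regimes of Definition 3, the total spurious Granger causality is at most $\Lambda-h+\rho$. With independent noises, the absence of false positives therefore extends from stable linear networks to nonlinear networks with no positive Lyapunov exponent, and to chaotic ones that satisfy Pesin's formula. Hidden states and colored or degenerate noises do not affect this conclusion. The example shows that the bound is sharp, and that convergence to one stationary solution from every initial state cannot replace the condition on the exponents.

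These results concern false positives. They do not assert that every existing link is detected, and they give no rates for finite records. Extensions to unbounded random Lipschitz constants and to infinite-dimensional modules are left open.

## APPENDIX

### A. Proof of Proposition II.1

The entropy $H(b\mid W)$ is the infimum of $E[-\log p(b\mid W)]$ over probability kernels $p$. Mixing with the uniform law shows that kernels bounded away from zero suffice. Approximation in $L^1$ with respect to the law of $W$ then shows that continuous kernels of this kind suffice. For each such kernel, convergence in distribution gives
$$H(b_\varepsilon\mid W_\varepsilon)\le E[-\log p(b_\varepsilon\mid W_\varepsilon)]\longrightarrow E[-\log p(b\mid W)].$$
Taking the infimum over $p$ proves the claim. ∎

### B. Proof of Lemma II.2

Define
$$c_s(z)=I\big(z(0);a(<-s)\mid z(<0)\big),$$
$$R(z)=H\big(a(0)\mid a(<0),z(\le0)\big)-H\big(a(0)\mid a(<0),z\big).$$
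The number $R(z)$ is finite. By the chain rule and stationarity,
$$c_0(z)=c_s(z)+\sum_{k=1}^sI\big(a(0);z(k)\mid a(<0),z(<k)\big).$$
The sum telescopes and tends to $R(z)$ as $s\to\infty$. It therefore suffices to prove that $c_0(z)\le R(z)$.

Suppose first that $z$ is finite-valued. Revealing $z(t)$ and then $a(t)$ at each time shows that the entropy rate of $(z,a)$ is
$$H\big(z(0)\mid z(<0),a(<0)\big)+H\big(a(0)\mid a(<0),z(\le0)\big).$$
Alternatively, reveal all of $z[0,T)$ before $a[0,T)$, divide by $T$, and let $T\to\infty$. The same rate is then
$$H\big(z(0)\mid z(<0)\big)+H\big(a(0)\mid a(<0),z\big),$$
which is Pinsker's formula. Equating the two expressions gives $c_0(z)=R(z)$.

For general $z$, let $z^r(t)$ be the cell containing $z(t)$ in the $r$th member of a refining, generating sequence of finite partitions. Continuity of conditional entropy gives $R(z^r)\to R(z)$. For fixed $q$, it also gives
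$$I\big(z^q(0);a(<0)\mid z(<0)\big)=\lim_{r\to\infty}I\big(z^q(0);a(<0)\mid z^r(<0)\big)\le\lim_{r\to\infty}c_0(z^r)=R(z).$$
Taking the supremum over $q$ yields $c_0(z)\le R(z)$. ∎

### C. Proof of Proposition III.1

*1) A determinant estimate.* For $m\ge2$, define a random symmetric $md\times md$ matrix $K$ by
$$u^TKu=|u(0)|^2+\sum_{t=1}^{m-1}\big|(\mathrm{Id}-B(t))u(t)-A(t)u(t-1)\big|^2+|u(m-1)|^2. \tag{19}$$
It is positive definite. We claim that
$$\limsup_{m\to\infty}\frac1{2m}E\log\det K\le\Lambda. \tag{20}$$

Change variables to $v(0)=u(0)$ and $v(t)=(\mathrm{Id}-B(t))u(t)-A(t)u(t-1)$. By recursiveness, this change has determinant one. Writing $u(m-1)=Gv$, we obtain
$$\det K=\det(\mathrm{Id}+G^TG)=\det(\mathrm{Id}+GG^T).$$
Put $\Phi_k=J(m-1)\cdots J(m-k)$, with $\Phi_0=\mathrm{Id}$. The blocks of $G$ are $\Phi_{m-1}$ and $\Phi_{m-1-t}(\mathrm{Id}-B(t))^{-1}$ for $1\le t<m$. Hence
$$GG^T\preceq C\sum_{k<m}\Phi_k\Phi_k^T,$$
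with $C$ independent of $m$. By stationarity, $(\Phi_k^T)_{k<m}$ has the same law as $(\Psi_k)_{k<m}$, where
$$\Psi_k=J(-k+1)^T\cdots J(0)^T .$$

We use the multiplicative ergodic theorem [21] in the following form. For products $\Psi_k$ of a bounded stationary sequence of matrices, there are almost surely numbers $\lambda_i\in[-\infty,\infty)$ and an orthonormal basis $(o_i)$ such that
$$\lim_k\frac1k\log s_i(\Psi_k)=\lim_k\frac1k\log|\Psi_ko_i|=\lambda_i .$$
Neither ergodicity nor invertibility is required. Singular values are unchanged by transposition, so stationarity and bounded convergence give $E\sum_i\max(\lambda_i,0)=\Lambda$.

Hadamard's inequality in the basis $(o_i)$ gives
$$\frac1{2m}\log\det\Big(\mathrm{Id}+C\sum_{k<m}\Psi_k^T\Psi_k\Big)\le\sum_{i=1}^d\frac1{2m}\log\Big(1+C\sum_{k<m}|\Psi_ko_i|^2\Big).$$
The right-hand side is uniformly bounded and tends to $\sum_i\max(\lambda_i,0)$. This proves (20).

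*2) The perturbation.* Round each entry of $A(t)$ and $B(t)$ toward zero to a multiple of $\gamma>0$, and let $a(t)$ be the resulting pair of matrices. The process $a$ is finite-valued. Let $\bar K$ be defined by (19) with the rounded matrices. Take $\delta[0,m)$ to be $\bar K^{-1/2}$ times an independent standard Gaussian vector, and repeat this construction on each later block. Property a) then holds.

The first and last terms of (19) imply that the first and last diagonal blocks of $\bar K^{-1}$ are at most $\mathrm{Id}$. Thus
$$E|\delta(0)|^2\le d,\qquad E|\delta(m-1)|^2\le d. \tag{21}$$

Under $\mathsf P$, define the residual
$$r(t)=\varepsilon^{-1}\big[\hat x(t)-f(\hat x(t-1),\hat x(t),e(t))\big],\qquad t\ge1 .$$
Its law is $m$-periodic in $t$. Since $x$ solves (2),
$$|r(t)|\le(1+L)\big(|\delta(t)|+|\delta(t-1)|\big).$$
In particular, (21) gives $E|r(m)|^2\le4d(1+L)^2$. By differentiability, $r(t)$ tends almost surely to $(\mathrm{Id}-B(t))\delta(t)-A(t)\delta(t-1)$ as $\varepsilon\to0$. Dominated convergence and (19) now give
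$$\limsup_{\varepsilon\to0}\sum_{t=1}^{m}E|r(t)|^2\le E\operatorname{tr}(K\bar K^{-1})+4d(1+L)^2. \tag{22}$$

*3) The relative entropy.* Let $T$ be a multiple of $m$, and write $X=\hat x[0,T)$ and $\mathbf e=e[0,T)$. By recursiveness, the density of $X$ given $\mathbf e$ under $\mathsf Q$ is
$$q(X\mid\mathbf e)=q_0(\hat x(0))\prod_{t=1}^{T-1}(2\pi\varepsilon^2)^{-d/2}\exp\big(-|r(t)|^2/2\big),$$
where $q_0$ is the product Cauchy density. Definition 3(a) gives $E_{\mathsf P}|\log q_0(\hat x(0))|<\infty$.

Under $\mathsf P$, the density $p(X\mid x,e)$ is a product of Gaussian block densities. Each block has expected logarithm
$$-\frac{md}2\log(2\pi\varepsilon^2)+\frac12E\log\det\bar K-\frac{md}2 .$$
Consequently, $Z_T=E_{\mathsf P}\log[p(X\mid x,e)/q(X\mid\mathbf e)]$ is finite, and
$$\lim_{T\to\infty}\frac{Z_T}T=\frac1{2m}\Big(E\log\det\bar K-md+\sum_{t=1}^mE|r(t)|^2\Big). \tag{23}$$

By data processing and the chain rule,
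$$D(\mathsf P_X\|\mathsf Q_X)\le D(\mathsf P_{X,\mathbf e}\|\mathsf Q_{X,\mathbf e})=D(\mathsf P_{\mathbf e}\|\mathsf Q_{\mathbf e})+Z_T-I(X;x,e\mid\mathbf e). \tag{24}$$
The first term on the right is nondecreasing in $T$ and has upper growth rate $\rho<\infty$, so it is finite for every $T$. For the last term,
$$I(X;x,e\mid\mathbf e)\ge I\big(X;(\alpha(x(t)))_{0\le t<T}\mid\mathbf e\big)\ge Th_\alpha-\sum_{t=0}^{T-1}H\big(\alpha(x(t))\mid\hat x(t)\big). \tag{25}$$
The summands are $m$-periodic in $t$. By Proposition II.1, each tends to zero as $\varepsilon\to0$.

Combining (22)–(25), we obtain
$$\limsup_{\varepsilon\to0}\limsup_{T\to\infty}\frac{D(\mathsf P_X\|\mathsf Q_X)}T\le\rho-h_\alpha+\frac{E\big[\log\det\bar K+\operatorname{tr}(K\bar K^{-1})-md\big]}{2m}+\frac{2d(1+L)^2}m .$$

For fixed $m$, the matrices in (19) range over a compact set with the $B(t)$ strictly lower triangular. On this set $K$ is continuous and positive definite. The expectation on the right therefore tends to $E\log\det K$ as $\gamma\to0$. By (20), we can choose $m$ large and then $\gamma$ small so that the right-hand side is less than $c$. This proves b). ∎
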